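# Sharp Bounds on the First-Order Efficiency of Essential Matrix Estimation from Additive Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton method of Helmke, Hüper, Lee and Moore first compresses all point correspondences into one 9×9 matrix. We determine how much accuracy such a compression can cost. Accuracy is measured against the Cramér-Rao bound, to first order in isotropic image noise and in the worst case over scenes. The estimators considered are differentiable functions of the compressed data and are exact in the absence of noise. For the 9×9 matrix we compute the best possible efficiency exactly, and show that minimizing the algebraic cost already attains it. We then admit the sum over the correspondences of any fixed $C^1$ map into $\mathbb R^m$. Let the motion be arbitrary and the field of view fixed. Let the scene points lie more than one baseline length from the second camera, with first viewing rays at an angle of at least about $\delta$ from the baseline. For $m\ge36$ the best possible efficiency is then of order $\min(1,m^2\delta^2)$. Thus a constant efficiency requires order $1/\delta$ numbers, and this many suffice, although the epipole has order $1/\delta^2$ possible positions at resolution $\delta$.

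## 1. Introduction

The epipolar constraint of Longuet-Higgins (1981) is linear in the essential matrix. The sum of its squared residuals is therefore a quadratic form in nine variables, however many correspondences there are (Hartley, 1998). Helmke et al. (2007) minimize this form on the essential manifold, and so obtain iterations whose cost does not grow with the data. Recent certifiable solvers start from a matrix of the same kind (Zhao, 2019). Helmke et al. also consider statistically better motivated weighted costs. Their weights depend on the current estimate, so the matrix has to be rebuilt from the correspondences at each step.

Two lines of earlier work bear on what the compression loses. The first is the small-noise Cramér-Rao theory of Kanatani (1996) and Chernov and Lesort (2004). It shows that gradient weighting is efficient and that the unweighted algebraic fit in general is not. It does not say whether a cleverer use of the same matrix, or of a larger summary, would do better. The second is the work of Astermark et al. (2025), who keep one 9×9 matrix for each cluster of correspondences and evaluate the loss experimentally.

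In this paper both questions are answered, in the setting of the first theory, for summaries that are fixed in advance and added up over the correspondences. Let $\kappa$ be the ratio of the largest to the smallest gradient weight on an open region of space. We show that the best worst-case efficiency obtainable from the 9×9 matrix, over scenes in that region, is exactly $4\kappa/(1+\kappa)^2$. The estimate of Helmke et al. attains this value, so in this sense it cannot be improved.

The value tends to zero when the scene may approach the baseline. An obvious remedy is to cover the image by a grid of mesh $\delta$ and keep one matrix per cell, which takes order $\delta^{-2}$ numbers. For the scene regions defined in Section 4, we prove that the correct order is $\delta^{-1}$. The construction uses oscillating features, and the estimator solves equations that agree with weighted normal equations up to the square of the residual.

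Section 2 fixes the model. Section 3 relates efficiency to an approximation problem and solves it for the 9×9 matrix. Section 4 treats summaries of arbitrary size, and Section 5 concludes. The Appendix contains a comparison with earlier work and the proof of one lemma.

## 2. Problem Formulation

A motion is a pair $(R,t)$ with $R\in SO_3$ and $|t|=1$. Its essential matrix is $E=[t]_\times R$, where $[t]_\times P=t\times P$. These matrices form the five-dimensional manifold $\mathcal E$.

A scene point $P$ in front of both cameras has images $x,y\in\mathbb R^2$, where $\hat x=(x,1)$ is proportional to $P$ and $\hat y=(y,1)$ is proportional to $R^\top(P-t)$. We write $z=z(P)=(x,y)$, and regard functions of $z$ also as functions of $P$. For $F\in\mathbb R^{3\times3}$ put
$$r_F(z)=\hat x^\top F\hat y,\qquad r=r_E,\qquad D(z)=|\nabla r(z)|^2 .$$
Then $r(z(P))=0$, and $1/D$ is the gradient weight in Eq. (120) of Helmke et al.

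A *region* is a nonempty open set $\Omega\subset\mathbb R^3$ in front of both cameras that misses the baseline $\mathbb Rt$. On a region $D>0$, since $D=r=0$ forces $E^\top\hat x=0$. The two viewing rays are transverse there, so $P\mapsto z(P)$ is a local diffeomorphism into the hypersurface $r=0$.

A *scene* $Z=(z_1,\dots,z_n)$ in $\Omega$ is a finite list of correspondences of points of $\Omega$. Its information form on the tangent space $T_E\mathcal E$ is
$$I(\tau,\tau')=\sum_i \frac{r_\tau(z_i)\,r_{\tau'}(z_i)}{D(z_i)} .$$
The scene is *well posed* if $I$ is positive definite. One observes $z_i+\sigma\varepsilon_i$, with independent standard normal vectors $\varepsilon_i\in\mathbb R^4$.

**Definition 2.1.** A *summary* of size $m$ is a $C^1$ map $\varphi:\mathbb R^4\to\mathbb R^m$. It compresses the data to $\Phi(Z)=\sum_i\varphi(z_i)$. The linear span of the components of $\varphi$ is denoted by $\mathcal H$.

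**Example 2.1.** The data matrix $\mathcal M$ of Helmke et al. is, up to the factor $1/n$, the sum of the matrices $\operatorname{vec}(\hat x_i\hat y_i^\top)\operatorname{vec}(\hat x_i\hat y_i^\top)^\top$. It has 36 distinct entries. Here $\mathcal H$ consists of the polynomials of degree at most two in $x$ and at most two in $y$.

**Definition 2.2.** An estimator is *regular* at $(E,Z)$ if it is a map $T$ from a neighborhood of $\Phi(Z)$ to $\mathcal E$ such that

(i) $T$ is differentiable at $\Phi(Z)$;

(ii) $T(\Phi(Z'))=E'$ for all $(E',Z')$ near $(E,Z)$ that satisfy $r_{E'}(z_i')=0$ for every $i$.

The first-order error of $T$ is $\sigma\sum_i \mathrm DT\,\mathrm D\varphi(z_i)\varepsilon_i$. Denote its covariance by $\sigma^2C_T$. For a well-posed scene the Cramér-Rao bound states that $C_T\succeq I^{-1}$.

**Definition 2.3.** The *efficiency* of $T$ is the largest $\eta$ with $\eta\,C_T\preceq I^{-1}$. The efficiency of a summary on a region is
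$$\operatorname{eff}(\varphi,\Omega)=\inf_Z\ \sup_T\ \eta .$$
Here $Z$ runs over the well-posed scenes in $\Omega$ of any length, and $T$ over the estimators regular at $(E,Z)$. An empty supremum is zero.

An efficiency of $1/4$ thus means that some component of the pose has four times the variance attainable from the full data. The definition lets $T$ depend on the scene, which only strengthens the impossibility results. The estimators we construct are local solutions of equations that do not involve the true motion or scene.

## 3. Estimation from a Summary

Throughout this section the motion and the region are fixed. Put
$$K(\kappa)=\frac{4\kappa}{(1+\kappa)^2},\qquad K(\infty)=0 .$$
For $\kappa\ge1$ we have $1/\kappa\le K(\kappa)\le4/\kappa$.

We use a standard fact of real algebraic geometry (Bochnak et al., 1998). If an irreducible real polynomial $f$ has nonzero gradient at one of its zeros, then any polynomial vanishing on $\{f=0\}$ near that zero is a multiple of $f$.

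The polynomial $r$ has degree one in $x$ and in $y$. It is irreducible, because a proper factorization would give $E$ rank one. Hence $r_\tau$ vanishes on $\Omega$ only if $\tau$ is a multiple of $E$, which for a tangent vector means $\tau=0$. In particular, every region contains well-posed scenes.

### 3.1. Instruments

**Lemma 3.1.** *Let $T$ be regular at $(E,Z)$ and let $\ell$ be a linear form on $T_E\mathcal E$. There are $h\in\mathcal H$ and numbers $g_i$ such that*
$$\nabla h(z_i)=g_i\nabla r(z_i),\qquad \ell(\tau)=\sum_i g_i\,r_\tau(z_i)\ \text{ for all }\tau,\qquad \ell\,C_T\,\ell^\top=\sum_i g_i^2D(z_i).\tag{1}$$

**Proof:** Let $h=-\ell\circ\mathrm DT\circ\varphi$, so that $\ell C_T\ell^\top=\sum_i|\nabla h(z_i)|^2$. Since $\nabla r(z_i)\ne0$, the noise-free pairs $(E',Z')$ form a manifold near $(E,Z)$. Its tangent vectors $(\tau,\dot z_1,\dots,\dot z_n)$ are those with $\nabla r(z_i)\cdot\dot z_i=-r_\tau(z_i)$ for all $i$.

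Differentiating condition (ii) along such a vector gives $\ell(\tau)=-\sum_i\nabla h(z_i)\cdot\dot z_i$. The case $\tau=0$ shows that $\nabla h(z_i)$ is a multiple of $\nabla r(z_i)$. The other two identities follow by substitution. □

The Cauchy-Schwarz inequality applied to (1) recovers $C_T\succeq I^{-1}$.

Call a function $g$ on $\Omega$ an *instrument* if $\nabla h=g\nabla r$ on $\Omega$ for some $h\in\mathcal H$. The instruments form a finite-dimensional space of continuous functions. The next lemma shows that a summary can be efficient on all scenes only if its instruments approximate $r_\tau/D$ in relative error.

**Lemma 3.2.** *Let $0\ne\tau\in T_E\mathcal E$ and $1\le\kappa<\infty$. Suppose that no instrument lies between $r_\tau/D$ and $\kappa r_\tau/D$ at every point of $\Omega$. Then $\operatorname{eff}(\varphi,\Omega)\le K(\kappa)$.*

**Proof:** Put $a=r_\tau/\sqrt D$ and $\rho=(\kappa-1)/(\kappa+1)$. Let $\mathcal U$ be the space of functions $g\sqrt D$ with $g$ an instrument. For $P\in\Omega$ define the convex function
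$$f_P(b)=(a(P)-b(P))^2-\rho^2a(P)^2,\qquad b\in\mathcal U .$$
If $f_P(b)\le0$ for all $P$, then $b/(1-\rho)$ lies between $a$ and $\kappa a$, contrary to the hypothesis. So the closed sets $\{f_P\le0\}$ have empty intersection.

By finite dimensionality there is a finite well-posed scene $Z_0$ with two further properties:

- If $h\in\mathcal H$ has gradient parallel to $\nabla r$ on $Z_0$, then it does on all of $\Omega$.
- An element of $\mathcal U$ that vanishes on $Z_0$ is zero.

By the second property, $\max_{P\in Z_0}f_P$ is coercive. Compactness now gives points $P_1,\dots,P_q$ and $c>0$ with $\max_jf_{P_j}\ge c$ on $\mathcal U$.

If finitely many convex functions are nowhere simultaneously negative, then some convex combination of them is nonnegative (Fan et al., 1957). Hence $\sum_j\pi_jf_{P_j}\ge c$ on $\mathcal U$ for some probability vector $\pi$.

Let $Z$ consist of $Z_0$ and $\lceil k\pi_j\rceil$ copies of each $P_j$. Since $f_P\ge-a(P)^2$, the sum of the $f_P$ over $Z$ is at least $kc-O(1)$, uniformly on $\mathcal U$. For large $k$ it is positive. In the Euclidean norm over $Z$, this says that $\|a-b\|>\rho\|a\|$ for all $b\in\mathcal U$. Since $\mathcal U$ is a linear space,
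$$\langle a,b\rangle^2\le(1-\rho^2)\|a\|^2\|b\|^2\qquad(b\in\mathcal U).\tag{2}$$

Let $T$ be regular at $(E,Z)$, and apply Lemma 3.1 with $\ell=I(\tau,\cdot)$. As $Z$ contains $Z_0$, the $g_i$ are the values of an instrument $g$. For $b=g\sqrt D$, (1) gives
$$\langle a,b\rangle=\|a\|^2=\ell I^{-1}\ell^\top,\qquad\|b\|^2=\ell C_T\ell^\top .$$
By (2), the efficiency of $T$ is at most $1-\rho^2=K(\kappa)$. □

Repeated points are not essential. The sum of the $f_P$ is a coercive quadratic function with positive minimum, and it remains so when the copies are moved slightly apart.

### 3.2. Weighted Equations

**Lemma 3.3.** *Let $Z$ be well posed. Suppose that functions $h_{E',\tau}\in\mathcal H$ are given for $E'$ near $E$ and $\tau\in T_{E'}\mathcal E$, smoothly in $E'$ and linearly in $\tau$. Suppose that near each $z_i$*
$$h_{E',\tau}=w_{E'}\,r_{E'}\,r_\tau+s_{E',\tau}\,r_{E'}^2 ,\tag{3}$$
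*with $w$ and $s$ smooth in all variables, and that $0<\alpha\le w_ED\le\beta$ on $Z$. Then the equations*
$$\sum_i h_{E',\tau}(z_i')=0\qquad\text{for all }\tau\in T_{E'}\mathcal E\tag{4}$$
*determine a regular estimator of efficiency at least $K(\beta/\alpha)$.*

**Proof:** In a local frame of the tangent bundle, (4) consists of five equations that are linear in $\Phi(Z')$. Let $a_i\in\mathbb R^5$ represent $\tau\mapsto r_\tau(z_i)$, and write $w_i,D_i$ for the values at $z_i$. At $(E,Z)$ all residuals vanish, so the Jacobian with respect to $E'$ is $A=\sum_iw_ia_ia_i^\top\succ0$.

The implicit function theorem gives a locally unique smooth solution $T$. Noise-free pairs satisfy (4), so $T$ is regular. Linearizing (4) gives
$$C_T=A^{-1}BA^{-1},\qquad B=\sum_iw_i^2D_ia_ia_i^\top .$$
From $(w_iD_i-\alpha)(\beta-w_iD_i)\ge0$ we get $B\preceq(\alpha+\beta)A-\alpha\beta I$, where $I$ is the information matrix. Therefore
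$$C_T\preceq(\alpha+\beta)A^{-1}-\alpha\beta A^{-1}IA^{-1}\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}I^{-1}.$$
The last step is the inequality $XIX\succeq0$ for $X=A^{-1}-\frac{\alpha+\beta}{2\alpha\beta}I^{-1}$. □

### 3.3. The 9×9 Data Matrix

**Theorem 3.1.** *For any motion and any region $\Omega$, let $\kappa=\sup_\Omega D/\inf_\Omega D$. Then*
$$\operatorname{eff}(\mathcal M,\Omega)=K(\kappa).$$
*The local minimizer near $E$ of the algebraic cost $\sum_ir_{E'}(z_i')^2$ has at least this efficiency on every well-posed scene in $\Omega$.*

**Proof:** The second statement is Lemma 3.3 with $w=1$ and $s=0$. It remains to verify the hypothesis of Lemma 3.2 for each $\kappa'$ with $1\le\kappa'<\kappa$.

If $h\in\mathcal H$ has gradient parallel to $\nabla r$ on $\Omega$, then $h$ equals a constant $c_0$ on an open piece of $\{r=0\}$. So $r$ divides $h-c_0$. The quotient has degree at most one in $x$ and in $y$. Thus every instrument has the form $r_F$.

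Multiplying $r_F(z(P))$ by the two depths of $P$ gives the polynomial $q_F(P)=P^\top FR^\top(P-t)$, of degree at most two. Fix $P_0\in\Omega$, and take the tangent vector
$$\tau=\big([P_0\times t]_\times+[t]_\times^2\big)R .$$
It comes from moving $t$ with velocity $P_0\times t$ while rotating about $t$. Writing $P^\perp$ for the component of $P$ orthogonal to $t$, we find
$$q_\tau(P)=P^\perp\cdot P_0^\perp-|P^\perp|^2 .$$
This polynomial is irreducible. Its zero set is a circular cylinder through $P_0$.

Suppose that $r_F$ lies between $r_\tau/D$ and $\kappa'r_\tau/D$ on $\Omega$. Then $q_F$ vanishes on the cylinder near $P_0$, so $q_F=c\,q_\tau$ for a constant $c$. Hence $1\le cD\le\kappa'$ off the cylinder, and by continuity on all of $\Omega$. This contradicts $\kappa'<\kappa$. □

If the matrix is formed from unit bearing vectors, the same proof applies with $\kappa$ computed from $D/(|\hat x|^2|\hat y|^2)$.

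**Example 3.1.** Let $R$ be the identity and $t=t_3(e,1)$, so that $e\in\mathbb R^2$ is the epipole in both images. Then
$$r=t_3\big((x_2-e_2)(y_1-e_1)-(x_1-e_1)(y_2-e_2)\big),\qquad D=t_3^2\big(|x-e|^2+|y-e|^2\big).\tag{5}$$
Let the field of view be a circular cone of half-angle $\vartheta$, and let $t$ make the angle $\gamma$ with its axis. Let $\Omega$ consist of all points off the baseline that both cameras see.

Distant points have $y\approx x$. For $\vartheta<\gamma<90^\circ$ this gives $\sqrt\kappa=(1+q)/(1-q)$ with $q=\tan\vartheta/\tan\gamma$, and hence
$$\operatorname{eff}(\mathcal M,\Omega)=\left(\frac{1-q^2}{1+q^2}\right)^2 .$$
For $\gamma=90^\circ$ the function $D$ is constant, and for $\gamma\le\vartheta$ its infimum is zero. A $60^\circ$ field of view gives the following values.

| Heading $\gamma$ | $90^\circ$ | $60^\circ$ | $45^\circ$ | $\le30^\circ$ |
|---|---|---|---|---|
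| $\operatorname{eff}(\mathcal M,\Omega)$ | 1 | 0.64 | 0.25 | 0 |

## 4. Summaries of Arbitrary Size

Now one summary has to serve for all motions. For $0<\delta<1$ let $\Omega_\delta(R,t)$ be the set of points $P$ in front of both cameras such that
$$x,y\in(-1,1)^2,\qquad|P-t|>1,\qquad\sin\angle(P,t)>\delta .$$
Define
$$\eta(m,\delta)=\sup_{\varphi\text{ of size }m}\ \inf_{(R,t)}\ \operatorname{eff}\big(\varphi,\Omega_\delta(R,t)\big),$$
where the infimum is over the motions for which the set is nonempty. Below, $\asymp$ denotes equality up to positive absolute constant factors.

On $\Omega_\delta(R,t)$ we have
$$\tfrac13\sin^2\angle(P,t)\le D\le15\sin^2\angle(P,t).\tag{6}$$
Indeed, $|E^\top\hat x|=|\hat x|\sin\angle(P,t)$ and $|E\hat y|=|\hat y|\sin\angle(P,t)\,|P|/|P-t|$. The upper bound follows from $|P|<2|P-t|$ and $|\hat x|^2,|\hat y|^2<3$. For the lower bound, $E^\top\hat x$ is orthogonal to $\hat y$, so its first two entries carry at least a third of its squared norm.

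### 4.1. The Lower Bound on the Size

**Theorem 4.1.** *For every summary $\varphi$ of size $m$ and every $\delta\in(0,1)$ there is a pure translation for which $\operatorname{eff}(\varphi,\Omega_\delta)\le320\,m^2\delta^2$.*

**Proof:** Put $\kappa=1/(80m^2\delta^2)$. We may assume $\kappa>4$, since otherwise the bound is trivial. Then $d=2\delta<1/2$. For $j=0,\dots,m$ let
$$\xi_j=\frac j{2m},\qquad c_j=(1+\xi_j^2)^{-1/2},\qquad t_j=c_j(\xi_j,0,1),\qquad E_j=[t_j]_\times .$$
Let $\tau_j=E_j[(0,1,0)]_\times$, the tangent vector of a rotation about the vertical axis.

Suppose that the efficiency exceeds $K(\kappa)$ for all these translations. By Lemma 3.2 there are $h_j\in\mathcal H$ such that, on the $j$th region,
$$\nabla h_j=p\,\frac{r_{\tau_j}\nabla r_{E_j}}{|\nabla r_{E_j}|^2}\qquad\text{with some }p=p(z)\in[1,\kappa].\tag{7}$$

Consider the image points $x^{(i)}=(\xi_i,d)$. The sine of the angle between $\hat x^{(i)}$ and $t_j$ is at least $c_jd/|\hat x^{(i)}|>\delta$. So all sufficiently distant points on the ray through $\hat x^{(i)}$ belong to the $j$th region. Their correspondences tend to $z^{(i)}=(x^{(i)},x^{(i)})$, and by continuity (7) holds at $z^{(i)}$.

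At this point, (5) and a direct computation give
$$\frac{\partial r_{E_j}}{\partial y_1}=c_jd,\qquad r_{\tau_j}=c_jd\,(1+\xi_i\xi_j),\qquad|\nabla r_{E_j}|^2=2c_j^2\big((\xi_i-\xi_j)^2+d^2\big).$$
Consequently
$$G_{ij}:=2\frac{\partial h_j}{\partial y_1}(z^{(i)})=p_{ij}\,\frac{(1+\xi_i\xi_j)\,d^2}{(\xi_i-\xi_j)^2+d^2},\qquad1\le p_{ij}\le\kappa .$$
The diagonal entries are at least 1. The off-diagonal entries of any row are positive, with sum at most
$$\frac54\,\kappa\,d^2\cdot4m^2\cdot\frac{\pi^2}{3}=\frac{\pi^2}{12}<1 .$$
Thus $G$ is invertible, and $h_0,\dots,h_m$ are linearly independent. This contradicts $\dim\mathcal H\le m$. So one of the translations has efficiency at most $K(\kappa)\le4/\kappa$. □

Letting $\delta\to0$ shows that no summary of finite size guarantees a positive efficiency for all motions and scenes.

### 4.2. The Feature Space

Let $t$ be proportional to $(e,1)$, and write $u=x-e$. By (6), a good weight behaves like $|u|^{-2}$. We will not store such a weight $p$ for every position of $e$. We store only its products with quadratic forms in $u$, which can be confined to a much smaller space.

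Fix an even integer $N$, an absolute constant chosen in Appendix A.2, and put $L=2N^2$. Let $\omega_*$ be a power of two, and let $\omega$ range over $1,2,4,\dots,\omega_*$. Define
$$\theta(a)=2\arctan a,\qquad\psi(s)=L\sin s\,\cos^{2L^2}(s/2).$$
Both $\psi$ and $\psi^3$ are odd trigonometric polynomials of degree at most $d_0=3(L^2+1)$.

We need two spaces of functions of a real variable $a$:

- $\mathcal T_\omega$ consists of the trigonometric polynomials in $\theta(a)$ of degree at most $d_0\omega$.
- $\mathcal S_\omega\subset\mathcal T_\omega$ consists of the trigonometric polynomials in $\omega\theta(a)$ of degree at most $d_0$.

Their dimensions are $2d_0\omega+1$ and $2d_0+1$. Equivalently, $\mathcal T_\omega$ consists of the functions $q(a)/(1+a^2)^{d_0\omega}$, where $q$ is a polynomial of degree at most $2d_0\omega$. This description shows that
$$G\in\mathcal T_\omega,\ a_0\in\mathbb R\quad\Longrightarrow\quad\frac{G(a)-G(a_0)}{a-a_0}\in\mathcal T_\omega .\tag{8}$$

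For $0\le j<N$ and $k=1,2,3$, let $a_{jk}\in\mathbb R^2$ be the unit vector with polar angle $j\pi/(3N)+k\pi/3$. Let $\mathcal L$ be the span of the polynomials in $x$ of degree at most two and of all products
$$G_1(a_{j1}\cdot x)\,G_2(a_{j2}\cdot x)\,G_3(a_{j3}\cdot x)\tag{9}$$
in which, for some $\omega$, one factor comes from $\mathcal T_\omega$ and the other two from $\mathcal S_\omega$. Summing a geometric series gives $\dim\mathcal L=O(\omega_*)$. The space $\mathcal L$ does not depend on $e$.

**Lemma 4.1.** *Every $G\in\mathcal L$ can be written as $G(x)=G(e)+u_1G'(x)+u_2G''(x)$, with $G',G''\in\mathcal L$ depending linearly on $G$ and smoothly on $e$.*

**Proof:** It suffices to treat a basis chosen among the generators. For polynomials the claim is clear. Consider (9), say with $G_1\in\mathcal T_\omega$, and write $\bar G_k=G_k(a_{jk}\cdot e)$. Then
$$G_1G_2G_3-\bar G_1\bar G_2\bar G_3=(G_1-\bar G_1)G_2G_3+\bar G_1(G_2-\bar G_2)G_3+\bar G_1\bar G_2(G_3-\bar G_3).$$
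Constants belong to $\mathcal S_\omega$. By (8), the $k$th term is therefore $a_{jk}\cdot u$ times a product of the form (9). □

For $\nu\in\{1,3\}$ define the functions
$$b_{j,\omega,\nu}=(L\omega)^2\prod_{k=1}^3\frac{\psi\big(\omega\theta(a_{jk}\cdot x)-\omega\theta(a_{jk}\cdot e)\big)^\nu}{L\omega\;a_{jk}\cdot u}.\tag{10}$$
They are smooth in $(x,e)$, since each numerator vanishes with its denominator. With a further absolute constant $\Lambda$, the weight is
$$p=\Lambda+\sum_{j=0}^{N-1}\Big(b_{j,\omega_*,1}+\sum_\omega b_{j,\omega,3}\Big).\tag{11}$$

**Lemma 4.2.** *For every $e$ and every quadratic form $q$ on $\mathbb R^2$, the function $x\mapsto q(u)\,p$ belongs to $\mathcal L$.*

**Proof:** The term $\Lambda q(u)$ is a polynomial of degree two. For each $j$, the three products $(a_{jk}\cdot u)(a_{jl}\cdot u)$ with $k<l$ span the quadratic forms. Multiplying (10) by one of them clears two denominators and leaves the corresponding numerators, which come from $\mathcal S_\omega$. The third quotient comes from $\mathcal T_\omega$ by (8). □

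The terms (10) oscillate, but their sum is positive and has the required size. The following lemma is proved in Appendix A.2.

**Lemma 4.3.** *The constants $N$ and $\Lambda$ can be chosen, independently of $\omega_*$, so that $p\asymp\min(\omega_*^2,|u|^{-2})$ whenever $x\in(-1,1)^2$, $|e|\le3$ and $x\ne e$.*

### 4.3. The Estimator

Let $\mathcal H$ be the span of all products of an element of $\mathcal L$, a polynomial in $x$ of degree at most one, and a polynomial in $y$ of degree at most two. Let the components of $\varphi$ be a basis of $\mathcal H$. This summary has size $O(\omega_*)$, and it determines $\mathcal M$.

Lemma 4.2 does not place the weighted normal equations $p\,r\,r_\tau$ in $\mathcal H$, because $r\,r_\tau$ in general contains only one factor $u$. This can be repaired by adding a multiple of $r^2$.

**Lemma 4.4.** *Let $E\in\mathcal E$ have a finite first epipole $e$. For $\tau\in T_E\mathcal E$ there is $\tilde h_{E,\tau}\in\mathcal H$, linear in $\tau$ and smooth in $E$, such that*
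$$\tilde h_{E,\tau}=p\,r\,r_\tau+s\,r^2\qquad(x\ne e),$$
*where $s$ is smooth in all variables for $x\neq e$.*

**Proof:** Let $v$ and $v_\tau$ consist of the first two entries of $E\hat y$ and of $\tau\hat y$. Both are affine in $y$. Since $(e,1)$ is a left null vector of $E$, we have $r=u\cdot v$. Differentiating this identity in the direction $\tau$ gives
$$r_\tau=u\cdot v_\tau+b\cdot v,$$
where $-b$ is the velocity of the epipole. Hence
$$p\,r\,r_\tau=p\,(u\cdot v)(u\cdot v_\tau)+v^\top Q_0v,\qquad Q_0=\tfrac12\,p\,(ub^\top+bu^\top).$$
The first term lies in $\mathcal H$ by Lemma 4.2. It remains to replace $Q_0$.

Let $J$ be the rotation of the plane by $90^\circ$. Then $Q_0Ju=\frac12p\,(b\cdot Ju)\,u$. By Lemma 4.2 this vector has entries in $\mathcal L$, and it is $O(|u|^2)$ at $x=e$. By Lemma 4.1,
$$Q_0Ju=Q_1Ju$$
for a $2\times2$ matrix $Q_1$ with entries in $\mathcal L$. Comparing first-order terms at $x=e$ shows that $Q_1(e)=0$.

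Write $Q_1=S+\lambda J$ with $S$ symmetric. Then $\lambda\in\mathcal L$ and $\lambda(e)=0$. A second use of Lemma 4.1 gives $\lambda=f\cdot Ju$ with $f\in\mathcal L^2$. Put
$$Q=S-uf^\top-fu^\top .$$
Since $J^2u=-u$ and $u\cdot Ju=0$,
$$QJu=(Q_1Ju+\lambda u)-\lambda u=Q_0Ju .$$
So the symmetric matrix $Q-Q_0$ annihilates $Ju$. For $u\ne0$ it therefore equals $s\,uu^\top$, with $s=\operatorname{tr}(Q-Q_0)/|u|^2$.

The function $\tilde h_{E,\tau}=p\,(u\cdot v)(u\cdot v_\tau)+v^\top Qv$ lies in $\mathcal H$ and satisfies the stated identity. Each step is linear in $\tau$ and smooth in $E$. □

Choose a smooth function $\chi:\mathcal E\to[0,1]$ that equals 1 where $|e|\le2$ and is supported where $|e|<3$. For every $E\in\mathcal E$ put
$$h_{E,\tau}=r_E\,r_\tau+\chi(E)\,\tilde h_{E,\tau}.\tag{12}$$
The method is as follows.

**Step 1.** Accumulate $\Phi$ in one pass over the correspondences.

**Step 2.** Solve the five equations (4), with the functions (12), for $E'\in\mathcal E$. These equations involve the data only through $\Phi$. The minimizer of the algebraic cost is available as a starting point.

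The main result can now be proved.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $m\ge36$ and $0<\delta<1$,*
$$c\,\min(1,m^2\delta^2)\le\eta(m,\delta)\le\min(1,320\,m^2\delta^2).$$

**Proof:** The right-hand inequality follows from Theorem 4.1 and the Cramér-Rao bound.

For the left-hand one, consider any motion and any well-posed scene in $\Omega_\delta(R,t)$. Scene points are off the baseline, so $x\ne e$. By Lemma 4.4, the functions (12) have the form (3) with $w=1+\chi p$.

Suppose first that $|e|\le2$. Then $|u|\asymp\sin\angle(P,t)>\delta$. By (6) and Lemma 4.3,
$$wD\asymp\min(\omega_*^2|u|^2,1).$$

Suppose next that $|e|>2$, or that the epipole is at infinity. Then every first viewing ray makes an angle of at least $\arctan2-\arctan\sqrt2$ with the baseline, so $D\asymp1$. Where $\chi\ne0$ we have $|u|\ge2-\sqrt2$, so $w\asymp1$ as well.

In both cases Lemma 3.3 gives an efficiency of at least $c'\min(1,\omega_*^2\delta^2)$, with $c'$ absolute. The size of the summary is at most $C\omega_*$, with $C$ absolute.

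If $m\ge C$, take for $\omega_*$ the largest power of two not exceeding $m/C$. If $36\le m<C$, use $\mathcal M$ itself, whose efficiency is at least $\delta^2/45$ by (6) and Theorem 3.1. In either case pad the summary with zeros to size $m$. □

## 5. Conclusions

For regular estimators, to first order in the noise and in the worst case over scenes, we have shown the following.

- The 9×9 matrix has efficiency exactly $4\kappa/(1+\kappa)^2$ on every region, and the estimate computed by Helmke et al. attains it.
- No fixed additive $C^1$ summary of finite size has positive efficiency over all motions and scenes.
- On the regions $\Omega_\delta$, the best efficiency obtainable from $m\ge36$ numbers is of order $\min(1,m^2\delta^2)$.

The unfavorable scenes may contain many points, and in Theorem 4.1 very distant ones. Typical scenes may lose much less. The construction of Section 4 settles the order of growth, but its constants are far too large for practical use, and its higher-order noise terms have not been analyzed. The bounds do not apply to summaries adapted to the data, or to methods that return to the correspondences after a first estimate.

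## Appendix

### A.1. Comparison with Earlier Approaches

- *Cramér-Rao theory.* The bound $C_T\succeq I^{-1}$ is due to Kanatani (1996). The use of exactness on noise-free data, on which Lemma 3.1 rests, follows Chernov and Lesort (2004). Zeng et al. (2024) attain the Cramér-Rao bound for camera motion asymptotically, using a refinement step on the full data. Our bounds concern estimators that see only a summary.
- *Least squares with wrong weights.* The constant $K(\kappa)$ in Lemma 3.3 is the classical Kantorovich bound (see Bloomfield and Watson, 1975). The new part of Theorem 3.1 is that no other regular function of $\mathcal M$ has a better guarantee, on any region.
- *Tools.* The term "instrument" comes from the method of moments (Hansen, 1982). Lemma 3.2 adapts the duality between designs and uniform approximation of Kiefer and Wolfowitz (1959). The cylinder in Theorem 3.1 is a classical critical surface for relative orientation (see Horn, 1990). That a kernel of large rank can become one of small rank after multiplication by the difference of its arguments is the principle of the Christoffel-Darboux formula.
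- *Clustered matrices.* Astermark et al. (2025) choose clusters from the data and approximate the Sampson cost itself. Our summaries are fixed beforehand, and the equations (4) need not be the critical point equations of any cost.

### A.2. Proof of Lemma 4.3

We first record three properties of $\psi$.

- $|\psi(s)|\le\min(1,L|s|)$ for all $s$. This follows from periodicity and the bound $|\psi(s)|\le L|s|\exp(-L^2s^2/4)$ on $[-\pi,\pi]$.
- $\psi\ge0$ on $[0,\pi]$.
- $\psi(s)\ge\frac58Ls$ for $0\le Ls\le1$. Here $\sin s\ge\frac56s$, and $\cos^{2L^2}(s/2)\ge1-L^2s^2/4\ge\frac34$.

Let $f$ be one of the three quotients in (10), belonging to the unit vector $a$, and put $\mu=L\omega|a\cdot u|$. On $[-3,3]$ we have $\frac15\le\theta'\le2$. So the argument $s$ of $\psi$ has the sign of $a\cdot u$, and $\mu/5\le L|s|\le2\mu$. It follows that
$$|f|\le8\min(\mu^{\nu-1},\mu^{-1}),\tag{13}$$
$$f\ge0\quad\text{if }\omega|u|\le1,\tag{14}$$
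$$f\ge8^{-\nu}\mu^{\nu-1}\quad\text{if }\mu\le\tfrac12.\tag{15}$$

Put $H=L\omega_*$, $W=\min(H^2,|u|^{-2})$ and $\gamma_j=\min_k|a_{jk}\cdot u|/|u|$. For fixed $j$, the three lines $a_{jk}\cdot u=0$ are $60^\circ$ apart. So the two directions other than the minimizing one satisfy $|a_{jk}\cdot u|\ge|u|/2$.

As $j$ varies, these triples of lines turn in steps of $\pi/(3N)$. Hence $\gamma_j\ge\sin\frac\pi{6N}\ge\frac1{2N}$ for all $j$ with at most one exception. Also, $\gamma_j\ge\sin\frac\pi{12}\ge\frac14$ for at least $N/2$ values of $j$.

*Absolute values.* By (13),
$$|b_{j,\omega,\nu}|\le2^{11}\,W\min(\mu^{\nu-1},\mu^{-1}),\qquad\mu=\gamma_jL\omega|u|.\tag{16}$$
Along a geometric progression of ratio two, the sum of $\min(\mu^2,\mu^{-1})$ is at most 4. So the terms of (11) with a given $j$ have total absolute value at most $C_1W$, where $C_1=5\cdot2^{11}$.

*Negative terms.* By (14), a term can be negative only if $\omega|u|>1$. In that case $\mu\ge\gamma_jL$ in (16). For each nonexceptional $j$, the negative terms therefore have total absolute value at most $C_1W/(\gamma_jL)\le2NC_1W/L$. Including the exceptional index, all negative terms together have absolute value at most
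$$C_1W\,(1+2N^2/L)=2C_1W .$$

*Positive terms.* There is a constant $c_1>0$, independent of $N$ and $\omega_*$, for which the positive terms sum to at least $c_1NW$. We distinguish three cases.

1. Let $|u|\le1/(2H)$. By (15), $b_{j,\omega_*,1}\ge8^{-3}H^2\ge 8^{-3}W$ for every $j$.
2. Let $1/(2H)<|u|\le1/(2L)$. Then some $\omega$ satisfies $\frac14<L\omega|u|\le\frac12$. If $\gamma_j\ge\frac14$, all three values of $\mu$ lie in $[\frac1{16},\frac12]$. By (15), $b_{j,\omega,3}\ge2^{-55}|u|^{-2}\ge2^{-55}W$, and this holds for at least $N/2$ values of $j$.
3. Let $|u|>1/(2L)$. Then $W\le4L^2$, and the constant term suffices if $\Lambda=4L^2c_1N$.

Thus $c_1=2^{-56}$ will do. Choose $N$ even with $c_1N\ge2C_1+1$. Then
$$W\le p\le\Lambda+NC_1W .$$
Finally, $|u|\le5$ gives $W\ge1/25$, and $L$ is an absolute constant. Hence $p\asymp W\asymp\min(\omega_*^2,|u|^{-2})$. □
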